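\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}^d}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\kk}{\langle k\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Nonparametric Drift Estimation from Noisy Signal Increments:\\ Minimax Rates at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
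When a diffusing particle is observed only through noisy increments, the measurement errors accumulate and its position is lost. We determine how well the underlying periodic velocity field can still be estimated from a single trajectory of length $T$, in any dimension $d$ and uniformly in the measurement error variance $R$. For fields of Sobolev smoothness $s>2+d/2$ without translational symmetry, the minimax error up to a translation is of order $K^{-s}$, where $K^{2s+d}(1+K\sqrt R)^K=T$. Hence there is no critical noise level for identifying the shape of the field. At every fixed $R>0$ the optimal rate is $(\log\log T/\log T)^s$, and Bayesian posteriors attain it. The noiseless rate persists exactly when $R=O(T^{-4/(2s+d)})$. The location of the field, in contrast, carries an error of order $R^{1/4}$ for all $T$, even if the initial position is known.
\end{abstract}

\section{Introduction}

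Suppose that a particle moves under an unknown stochastic velocity field, and that its displacements are recorded with independent errors. Because these errors add up, the recorded path wanders away from the true one. Learning the field then requires locating the particle, while the particle can only be located by recognising the field. N\"usken, Reich and Rozdeba \cite{NRR} treated this situation as a filtering problem with correlated noise and derived McKean--Vlasov equations for it. In their experiments on a periodic domain, a nonparametric drift could be recovered only when the measurement errors were small, and they left the rigorous analysis of the nonparametric case open. Their findings raise the question of whether there is a noise level beyond which the drift is lost, and what accuracy any method can achieve.

Without measurement errors, periodic drift estimation is well understood, and the optimal rate is $T^{-s/(2s+d)}$ \cite{WZ,NR}. Noisy observations of positions are studied in \cite{Sch,MS}. There, each observation stays close to the current state. Among the works that build on \cite{NRR}, posterior contraction rates are obtained in \cite{RR} for a linear Gaussian model with observed states, and well-posedness and robustness of the ensemble Kalman approximation are established in \cite{CNNR}. We are not aware of any consistency result or rate for a nonparametric drift observed through noisy increments.

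In this paper, we give matching upper and lower bounds for this problem at all noise levels. It turns out that the shape of the drift and its location behave differently. The shape can always be estimated consistently, and resolving it up to wave number $K$ multiplies the required observation time by $(1+K\sqrt R)^K$, up to a constant in the exponent. The location is never determined to better than $R^{1/4}$.

The main difficulty is the upper bound at a fixed noise level. Removing the measurement errors at wave number $K$ over a time window of length $t$ amplifies the variance by $e^{CRK^2t}$, so the optimal rate leaves room only for windows of length about $(\log K)/K$. We show that, after suitable reweighting of the data, the particle can both be located and be made to forget its position within such a window. For this we use that the commutators of certain observable operators, and one quadratic expression in them, are multiplication operators.

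Several of our tools have a history. The operator description of hidden Markov models is in the spirit of \cite{Jae}, and the duplication of Gaussian data is a standard device \cite{Nem}. The multipliers just mentioned are, up to a gradient, the reciprocal characteristics of the diffusion \cite{Kre,RT}. We calibrate unknown phases through triple products and frequency marching, as in multi-reference alignment \cite{BBMZS,DFZ}; the use of repeated measurements to identify an unknown error law goes back to \cite{Kot}. Powers of $\log\log n/\log n$ also arise as rates in deconvolution with unknown noise \cite{GLL}, which is a different model. Our lower bounds adapt the complex translations of McBryan and Spencer \cite{MSp} to path space.

The results are stated in Section~\ref{sec:problem}. The upper bound is developed in Sections~\ref{sec:moments}--\ref{sec:combined} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:location} treats the location of the drift and the posterior distribution.

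\section{Mathematical problem formulation}\label{sec:problem}

The signal and the observations are given by
\begin{equation}\label{eq:model}
\dd X_t=f(X_t)\,\dd t+\dd W_t,\qquad \dd Y_t=\dd X_t+R^{1/2}\,\dd V_t,\qquad X_0=Y_0=x_0,
\end{equation}
for $t\in[0,T]$. Here $W$ and $V$ are independent standard Brownian motions in $\mathbb R^d$, and $x_0$ and $R\in[0,\bar R]$ are known, with $\bar R$ arbitrary but fixed. A scalar model error variance $Q\neq1$ can be removed by rescaling time. The unknown drift is a function $f:\TT\to\mathbb R^d$ on the torus $\TT=\mathbb R^d/(2\pi\mathbb Z)^d$, and it need not be a gradient.

We write $f^a=f(\cdot+a)$ for translates, $|a|$ for the distance from $a\in\TT$ to zero, and $\|\cdot\|_2$ for the $L^2$-norm under normalised Lebesgue measure. For fixed $s>2+d/2$ and $L,\gamma>0$, let
\begin{equation}\label{eq:class}
\cF=\left\{f:\ \|f\|_{H^s}\le L,\quad \|f^a-f\|_2\ge\gamma|a|\ \text{ for all }a\in\TT\right\}.
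\end{equation}
The second condition excludes translational symmetries, but allows $f$ to vanish on open sets. The class $\cF$ is translation invariant and compact in $C^2$. We assume that $\gamma/L$ is so small that, for some $\alpha>0$,
\begin{equation}\label{eq:f0}
f_0(x)=\alpha(\sin x^1,\ldots,\sin x^d)^{\rm T}
\end{equation}
belongs to $\cF$ and satisfies $\|f_0\|_{H^s}\le L/2$. Shapes are compared in the pseudo-metric
\[
\rho(f,g)=\min_{a\in\TT}\|f-g^a\|_2 .
\]
Finally, we define $\Phi$ and the resolution $K_*=K_*(T,R)$ by
\begin{equation}\label{eq:Kstar}
\Phi(K)=K\log\big(1+K\sqrt R\big),\qquad K_*^{2s+d}e^{\Phi(K_*)}=T.
\end{equation}
Note that $K_*\to\infty$ as $T\to\infty$, uniformly in $R$, and that
\begin{equation}\label{eq:scaling}
\Phi(tK)\ge t\,\Phi(K)\quad\text{for }t\ge1.
\end{equation}

Throughout, $c$, $C$ and $T_0$ denote positive constants which depend only on $d,s,L,\gamma,\bar R$ and may change from line to line. Infima are taken over all, possibly randomised, estimators based on $Y_{[0,T]}$.

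\begin{Theorem}[Shape of the drift]\label{thm:shape}
For all $T\ge T_0$, $R\in[0,\bar R]$ and $x_0$,
\[
cK_*^{-s}\le\inf_{\hat f}\sup_{f\in\cF}\E_f\,\rho(\hat f,f)\le CK_*^{-s}.
\]
The upper bound is attained by an $\cF$-valued estimator that uses only the increments of $Y$.
\end{Theorem}

\begin{Example}
Solving \eqref{eq:Kstar} gives
\[
K_*^{-s}\asymp
\begin{cases}
T^{-s/(2s+d)}, & R=O(T^{-4/(2s+d)}),\\
(\sqrt R/\log T)^{s/2}, & R=T^{-\beta}\text{ with fixed }0<\beta<4/(2s+d),\\
(\log\log T/\log T)^{s}, & R>0\text{ fixed}.
\end{cases}
\]
The first condition is also necessary for the noiseless rate. It is much weaker than the requirement that the accumulated position error $\sqrt{RT}$ be small.
\end{Example}

\begin{Theorem}[Shape and location]\label{thm:location}
For all $T\ge T_0$, $R\in[0,\bar R]$ and $x_0$,
\[
c\big(K_*^{-s}+R^{1/4}\big)\le\inf_{\hat f}\sup_{f\in\cF}\E_f\|\hat f-f\|_2\le C\big(K_*^{-s}+R^{1/4}\big).
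\]
\end{Theorem}

Given a prior $\Pi_0$, let $\Pi_T$ be the posterior distribution of the drift. This is the distribution that the McKean--Vlasov equations of \cite{NRR} are designed to reproduce.

\begin{Corollary}[Posterior contraction]\label{cor:bayes}
Fix $R>0$ and $f\in\cF$. Let $\Pi_0$ be a prior on $\cF$ such that $\Pi_0(g:\|g-f\|_2\le\epsilon)\ge\exp(-\epsilon^{-\theta})$ for some $\theta>0$ and all small $\epsilon$. Then, in $\mathbb P_f$-probability,
\[
\Pi_T\big(g:\ \rho(g,f)>C(\log\log T/\log T)^s\big)\to0\qquad\text{as }T\to\infty.
\]
\end{Corollary}

\section{Moment estimation from noisy data}\label{sec:moments}

In this section, we describe a class of functionals of $f$ that can be estimated without bias. Let $P_t$ be the semigroup of $X$ on $\TT$, with generator $\mathcal L=\frac12\Delta+f\cdot\nabla$ and invariant density $\mu_f$. Operators act on bounded measurable functions, and $\|\cdot\|$ is the operator norm induced by the supremum norm. We abbreviate $\ell[\phi]=\int\ell\phi$ and $(r\otimes\ell)\phi=\ell[\phi]\,r$. For $k\in\mathbb Z^d$ we put $\chi_k(x)=e^{\ii k\cdot x}$, $|k|=\max_i|k^i|$ and $\kk=1+|k|$, and we denote the Euclidean norm by $|k|_2$. Norms of random variables are written $\|\cdot\|_{L^p}$. The following facts are standard; see Appendix~\ref{app}.

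\begin{Lemma}[Mixing and smoothing]\label{lem:standard}
Let $f,g\in\cF$.
\begin{enumerate}
\item[(i)] Let $\sG$ be an integral operator on $\TT$ with kernel in $[c,C]$. Then there are a number $\lambda$ and functions $r,\ell$, all bounded above and below by positive constants, such that $\ell[r]=1$ and $\|\lambda^{-j}\sG^j-r\otimes\ell\|\le Ce^{-cj}$.
\item[(ii)] This applies to $\sG=P_1$ with $(\lambda,r,\ell)=(1,1,\mu_f)$. Moreover, $\|\mu_f\|_{H^2}\le C$ and $\|\mu_f-\mu_g\|_1\le C\|f-g\|_2$. For deterministic functions with $|\psi|,|\phi|\le1$,
\begin{equation}\label{eq:ergodic}
\E_x\Big|\int_0^t\psi(u)\big(\phi(X_u)-\mu_f[\phi]\big)\dd u\Big|^2\le Ct.
\end{equation}
\item[(iii)] For $0<t\le1$, the operators $P_t$ are uniformly bounded on $C^j$, $j\le3$. For $j\le2$,
\[
\|P_t\phi\|_{C^{j+1}}\le Ct^{-1/2}\|\phi\|_{C^j},\qquad \|P_t\phi-\phi\|_{C^j}\le Ct^{1/2}\|\phi\|_{C^{j+1}}.
\]
When $j=0$, the first bound holds for all bounded measurable $\phi$.
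\end{enumerate}
\end{Lemma}

We simulate a further independent Brownian motion $V'$ and set
\[
Y^\pm=Y\pm R^{1/2}V'=X+(2R)^{1/2}V^\pm .
\]
Then $W$, $V^+$ and $V^-$ are independent standard Brownian motions.

A \emph{word} consists of a duration $t\ge0$, a complex functional $F$ of $(Y^+_u-Y^+_0)_{u\le t}$, and finitely many \emph{charges} $k_j\in\mathbb Z^d$ placed at times $t_j\in[0,t]$. Its running charge is $\xi(u)=\sum_{t_j\le u}k_j$, and its total charge is $\xi(t)$. Under the drift $f$, the word defines the operator
\begin{equation}\label{eq:word}
\phi\ \mapsto\ \E_x\Big[F\,\prod_j\chi_{k_j}(X_{t_j})\,\phi(X_t)\Big].
\end{equation}
A \emph{probe of charge $k$} is a finite sum of words of total charge $k$. We use the same symbol for a probe and for the sum of the operators \eqref{eq:word}. Only the operator depends on $f$. For example, $P_t$ and multiplication by $\chi_k$ are probes.

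The \emph{duration}, \emph{width} and \emph{exposure} of a probe are the maxima over its words of $t$, of $\sup_u|\xi(u)|$, and of $R\int_0^t|\xi|_2^2\,\dd u$, respectively. Its \emph{cost} is the sum over its words of $\sup_{f\in\cF,\,x}\|F\|_{L^2}$. Probes are multiplied by concatenating their words in time. By the Markov property, this composes the operators, and the cost is submultiplicative.

Put $\bar f=(1,f)$, which takes values in $\mathbb R^{1+d}$, and
\[
\phi_{k,\tau}=\frac1\tau\int_0^\tau P_u(\chi_{-k}\bar f)\,\dd u .
\]

\begin{Lemma}[Unbiased statistics]\label{lem:unbiased}
Let $\sS$ be a probe of charge $k$ and duration $D$, and let $N_{\sS}={\rm cost}(\sS)\,e^{{\rm exposure}(\sS)}$. There are statistics of the increments of $Y^\pm$ with the following properties for all $f\in\cF$ and all initial states $x$.
\begin{enumerate}
\item[(i)] If $k=0$, there is a statistic on $[0,D]$ with mean $\sS1(x)$ and $L^2$-norm at most $N_{\sS}$.
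\item[(ii)] For every $\tau>0$, there is a statistic on $[0,D+\tau]$ with mean $\sS\phi_{k,\tau}(x)$ and $L^2$-norm at most
$CN_{\sS}\,e^{R|k|_2^2\tau}\big(|\mu_f[\chi_{-k}\bar f]|+\tau^{-1/2}\big)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
It suffices to consider a single word. Let
\[
\Xi=F\,\prod_j\chi_{k_j}(Y^-_{t_j})\,\exp\Big(R\int_0^t|\xi|_2^2\,\dd u\Big).
\]
We have $\sum_jk_j\cdot V^-_{t_j}-k\cdot V_t^-=-\int_0^t\xi\cdot\dd V^-$. Averaging over $V^-$ therefore shows that $\Xi$ satisfies (i). For (ii), multiply $\Xi$ by
\[
\frac1\tau\int_t^{t+\tau}\chi_{-k}(Y^-_u)\,e^{R|k|_2^2(u-t)}\,(\dd u,\dd Y_u^+).
\]
Given the past up to time $t$, this factor has mean $\chi_{-k}(\sqrt{2R}\,V_t^-)\,\phi_{k,\tau}(X_t)$, and the same averaging gives the stated mean of the product. The conditional second moment of the factor is bounded by It\^o's isometry for its martingale part, and by \eqref{eq:ergodic}, conditionally on $V^-$, for its drift part. Both statistics are unchanged when a constant is added to $Y^\pm$.
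\end{proof}

\section{State estimation for an approximately known drift}\label{sec:state}

Let $g\in\cF$ be a guess for $f$. We construct probes of charge $\nu$, called \emph{anchors}, in which the unobserved phase $\chi_\nu(X_0)$ is approximately cancelled by a function of the data. The position is recognised either through the Fourier coefficients of $\mu_f f$,
\[
J_k(f)=\mu_f[\chi_{-k}f],
\]
or through the local characteristics
\begin{equation}\label{eq:Psi}
\Psi_f=\Big(\tfrac12(\nabla\cdot f+|f|^2),\ (\partial_if^j-\partial_jf^i)_{i<j}\Big).
\end{equation}

\begin{Lemma}[Separation of positions]\label{lem:separation}
There are $k_0,r_0>0$ such that, for all $g\in\cF$ and $x,x'\in\TT$:
\begin{enumerate}
\item[(i)] $\sum_{|k|\le k_0}|\chi_k(x)-\chi_k(x')|\,|J_k(g)|\ge c|x-x'|$;
\item[(ii)] $\max_{b\in B}|\Psi_g(x+b)-\Psi_g(x'+b)|\ge c|x-x'|$ for every finite $r_0$-dense set $B\subset\TT$.
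\end{enumerate}
\end{Lemma}

\begin{proof}
We first show that neither $\mu_gg$ nor $\Psi_g$ has a period $a\neq0$. If $\mu_gg$ has period $a$, then so does $\mu_g$, because $\Delta\mu_g=2\nabla\cdot(\mu_gg)$. Hence $g^a=g$. If $\Psi_g$ has period $a$, then $g^a-g$ is curl-free with mean zero, so that $g^a-g=\nabla v$ for a periodic function $v$. The first component of \eqref{eq:Psi} gives $(\frac12\Delta+g\cdot\nabla)e^v=0$. By the strong maximum principle $v$ is constant, and again $g^a=g$. In both cases \eqref{eq:class} forces $a=0$.

Suppose that (ii) fails for every choice of constants. Then there are $g_m\in\cF$ and $a_m\neq0$ such that $(\Psi_{g_m}^{a_m}-\Psi_{g_m})/|a_m|$ has modulus at most $1/m$ on a $1/m$-dense set. Along a subsequence, $g_m\to g\in\cF$ in $C^2$, and these quotients converge uniformly. The limit is either $(\Psi_g^a-\Psi_g)/|a|$ with $a\ne0$, or the derivative of $\Psi_g$ along a unit vector. It vanishes, so $\Psi_g$ has a nonzero period, which is a contradiction. Similarly, if (i) fails, then $(\chi_k(a_m)-1)J_k(g_m)/|a_m|\to0$ for every $k$. Since $J_k$ is continuous by Lemma~\ref{lem:standard}(ii), $\mu_gg$ then has a nonzero period.
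\end{proof}

\subsection{Long observation windows}

For $t>0$, let $\hat J_k=t^{-1}\int_0^t\chi_{-k}(Y^+_u-Y^+_0)\,\dd Y^+_u$, and let $\hat x_t(g)$ be a measurable minimiser of
\[
y\mapsto\sum_{|k|\le k_0}|\hat J_k-\chi_k(y)J_k(g)| .
\]

\begin{Lemma}[Slow anchors]\label{lem:slow}
For $f\in\cF$ and $X_0=x$, there is a random variable $\zeta\ge0$ with $\E\zeta\le C(t^{-1/2}+(Rt)^{1/2})$ such that
\begin{equation}\label{eq:locate}
|\hat x_t(g)-(x-a)|\le C\big(\zeta+\|g-f^a\|_2\big)\qquad\text{for all }g\in\cF,\ a\in\TT.
\end{equation}
Furthermore, there is $c_0>0$ with the following property. If $g\in\cF$, $0<|\nu|\le n$ and $n^2\sqrt R\le c_0$, then there is a probe $\sA_\nu$ of charge $\nu$, width $|\nu|$, cost one and duration at most $C|\nu|^2$, such that $|\mu_f[\sA_\nu1]|\ge1/2$ whenever $n\|f-g\|_{C^1}\le c_0$.
\end{Lemma}

\begin{proof}
Put $\zeta=\sum_{|k|\le k_0}|\hat J_k-\chi_k(x)J_k(f)|$. The martingale part of $\hat J_k$ is of order $t^{-1/2}$. In the drift part, replacing $Y_u^+-Y_0^+$ by $X_u-x$ produces an error of order $(Rt)^{1/2}$, and \eqref{eq:ergodic} applies to what remains. This bounds $\E\zeta$. Since $J_k(f^a)=\chi_k(a)J_k(f)$, the criterion is at most $\zeta+C\|g-f^a\|_2$ at $y=x-a$, and hence also at its minimiser. Lemma~\ref{lem:separation}(i) now gives \eqref{eq:locate}.

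Let $\sA_\nu$ be the word of duration $t=t_0|\nu|^2$ with $F=\chi_{-\nu}(\hat x_t(g))$ and a single charge $\nu$ at time zero. By \eqref{eq:locate} with $a=0$,
\[
\|\sA_\nu1-1\|_\infty\le C\big(t_0^{-1/2}+t_0^{1/2}c_0+c_0\big).
\]
We choose first $t_0$ large and then $c_0$ small.
\end{proof}

\subsection{Short observation windows}

For larger measurement errors, the exposure of the above construction is too high. We first replace the natural mixing of $X$ by a reweighting that acts in time $1/n$.

\begin{Lemma}[Forced mixing]\label{lem:forced}
For every $n\ge1$ there is a word $\sG_n$ without charges, of duration $1/n$ and cost at most $e^{Cn}$, whose operator has a kernel in $[c,C]$ for all $f\in\cF$.
\end{Lemma}

\begin{proof}
Take
\[
F=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\exp\Big(n\,a\cdot(Y^+_{1/n}-Y^+_0)-\tfrac n2(1+2R)|a|^2\Big)\dd a .
\]
The cost bound follows from Gaussian moments. After averaging over $V^+$, the integrand becomes $\exp(na\cdot W_{1/n}-\frac n2|a|^2)$, multiplied by $\exp(na\cdot\int_0^{1/n}f(X_u)\dd u)\in[c,C]$. The first factor is a Girsanov density. Under the new measure, $X_u-nau$ is a diffusion with unit diffusion matrix and drift bounded by $\|f\|_\infty$. By Aronson's bounds \eqref{eq:aronson}, the density of $X_{1/n}$ lies between constant multiples of two Gaussian densities centred at $x+a$. Averaging such a density over $a$ and reducing modulo $2\pi$ gives the uniform density.
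\end{proof}

Next we show that functions of $\Psi_f$ can be realised by probes of very short duration.

\begin{Lemma}[Observing the local characteristics]\label{lem:local}
Let $\Lambda\ge2$, let $N\ge\Lambda^2$ be an integer, and let $\theta$ be a real vector with $|\theta|\le\Lambda$. There is a probe $\sE_\theta$ without charges, of duration at most $3N^{-2}$ and cost at most $\exp(C(\Lambda+\log N)\log N)$, such that
\[
\|\sE_\theta-e^{\ii\theta\cdot\Psi_f}P_{N^{-2}}\|\le C\Lambda^2/N\qquad\text{for all }f\in\cF .
\]
\end{Lemma}

\begin{proof}
The operators $D_i=\partial_i+f^i$ satisfy
\begin{equation}\label{eq:algebra}
\tfrac12\sum_iD_i^2-\mathcal L=\tfrac12(\nabla\cdot f+|f|^2),\qquad D_iD_j-D_jD_i=\partial_if^j-\partial_jf^i .
\end{equation}
Let $\sD_i$ be the word of duration $\delta\le1$ with $F=(Y^+_\delta-Y_0^+)^i/\delta$. Its cost is at most $C\delta^{-1/2}$. It\^o's product rule for $X_u^i-x^i$ and the martingale $P_{\delta-u}\phi(X_u)$ gives
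\[
\sD_i=\frac1\delta\int_0^\delta P_uD_iP_{\delta-u}\,\dd u .
\]
By Lemma~\ref{lem:standard}(iii), $\sD_i:C^1\to C^0$ is bounded, and $\sD_i-D_i:C^{j+2}\to C^j$ has norm at most $C\delta^{1/2}$ for $j=0,1$. Hence
\[
\sD_i\sD_j-D_iD_j=\sD_i(\sD_j-D_j)+(\sD_i-D_i)D_j
\]
has norm at most $C\delta^{1/2}$ from $C^3$ to $C^0$. The same holds for $(P_\delta-I)/\delta-\mathcal L=\delta^{-1}\int_0^\delta(P_u-I)\mathcal L\,\dd u$.

On the left-hand sides of \eqref{eq:algebra}, replace $D_i$ by $\sD_i$ and $\mathcal L$ by $(P_\delta-I)/\delta$, and multiply from the right by $P_\eta$. With $\eta=N^{-3}$ and $\delta=N^{-11}$, this yields a vector $\sM$ of probes of duration at most $3\eta$ and cost at most $CN^{11}$, with
\[
\|\sM-\Psi_fP_\eta\|\le C\delta^{1/2}\eta^{-3/2}=C/N .
\]
Since $\|(1+\ii\theta\cdot\Psi_f/N)P_\eta\|\le1+C\Lambda^2/N^2$, a telescoping sum shows that $(P_\eta+\ii\theta\cdot\sM/N)^N$ is within $C\Lambda/N$ of the operator
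\[
\phi\ \mapsto\ \E_x\Big[\prod_{j=0}^{N-1}\big(1+\ii\theta\cdot\Psi_f(X_{j\eta})/N\big)\,\phi(X_{N\eta})\Big].
\]
As $\Psi_f$ is Lipschitz and $N\eta=N^{-2}$, this operator is within $C\Lambda^2/N$ of $e^{\ii\theta\cdot\Psi_f}P_{N^{-2}}$.

Finally, expand $(P_\eta+\ii\theta\cdot\sM/N)^N$ in powers of $\theta$. The part of degree $j$ has norm at most $(C\Lambda)^j/j!$ and cost at most $(CN^{12})^j$. We let $\sE_\theta$ be the sum of the parts with $j\le C(\Lambda+\log N)$, with $C$ so large that the remaining parts have total norm at most $1/N$.
\end{proof}

We now combine the two constructions. The particle is sent to a fixed number of random sites, and its initial position is inferred from the values of $\Psi_f$ found there.

\begin{Lemma}[Fast anchors]\label{lem:fast}
There is $c_0>0$ with the following property. For $g\in\cF$ and $0<|\nu|\le n$, there is a probe $\sA_\nu$ of charge $\nu$ with
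\[
\text{width}\le Cn,\qquad\text{duration}\le C/n,\qquad\text{cost}\le e^{Cn\log(2n)},
\]
such that $\|\sA_\nu\|\le C$ for all $f\in\cF$, and $|\ell[\sA_\nu r]|\ge c$ whenever $n\|f-g\|_{C^1}\le c_0$. Here $r$ and $\ell$ are associated with $\sG_n$ by Lemma~\ref{lem:standard}(i).
\end{Lemma}

\begin{proof}
Fix an integer $p$ and a nonzero Lipschitz function $\vartheta:(\TT)^{p-1}\to[0,1]$ such that $\{0,b_2,\ldots,b_p\}$ is $r_0$-dense for every $b$ in its support. For ${\bf x}=(x_1,\ldots,x_p)\in(\TT)^p$, put
\[
b({\bf x})=(x_j-x_1)_{j\ge2},\qquad y_g({\bf x})=(\Psi_g(x_j))_{j\ge1}.
\]
We regard $y_g$ as a point of a fixed torus, so large that it preserves the distances between all values arising from $\cF$. By Lemma~\ref{lem:separation}(ii), $x_1$ is a $C$-Lipschitz function of $(y_g({\bf x}),b({\bf x}))$ on the set where $b({\bf x})\in{\rm supp}\,\vartheta$. We extend $\chi_{-\nu}(x_1)$ from this set by McShane's theorem and multiply by $\vartheta(b)$. This gives a $Cn$-Lipschitz function $\Theta_0$ with $|\Theta_0|\le2$ and
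\begin{equation}\label{eq:Theta}
\Theta_0\big(y_g({\bf x}),b({\bf x})\big)=\vartheta(b({\bf x}))\,\chi_{-\nu}(x_1)\qquad\text{for all }{\bf x}.
\end{equation}
Let $0<\epsilon<1/2$. Convolution with a Jackson kernel yields a trigonometric polynomial
\[
\Theta(y,b)=\sum_{\theta,\xi}c_{\theta,\xi}\exp\Big(\ii\sum_{j\ge1}\theta_j\cdot y_j+\ii\sum_{j\ge2}\xi_j\cdot b_j\Big)
\]
with frequencies bounded by $\Lambda=Cn/\epsilon$, with $|\Theta|\le2$, and with $|\Theta-\Theta_0|\le\epsilon$. In particular, $\sum|c_{\theta,\xi}|\le\Lambda^C$. Set $\xi_1=\nu-\sum_{j\ge2}\xi_j$ and
\[
\sA_\nu=\sum_{\theta,\xi}c_{\theta,\xi}\,(\chi_{\xi_1}\sE_{\theta_1}\sG_n)\cdots(\chi_{\xi_p}\sE_{\theta_p}\sG_n).
\]
In Lemma~\ref{lem:local} we take $N=\lceil\Lambda\rceil^{q}$ with a sufficiently large fixed integer $q$. Then $\sA_\nu$ is within $\epsilon$ of the operator that maps $\phi$ to
\[
x_1\mapsto\int\chi_\nu(x_1)\,\Theta\big(y_f({\bf x}),b({\bf x})\big)\prod_{j=1}^pG'(x_j,x_{j+1})\,\phi(x_{p+1})\,\dd x_2\cdots\dd x_{p+1},
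\]
where $G'\in[c,C]$ is the kernel of $P_{N^{-2}}\sG_n$. Thus $\|\sA_\nu\|\le C$. By \eqref{eq:Theta}, the factor $\chi_\nu\Theta$ differs from $\vartheta(b({\bf x}))\ge0$ by at most $\epsilon+Cn\|f-g\|_{C^1}$. Therefore
\[
{\rm Re}\,\ell[\sA_\nu r]\ge c-C(\epsilon+c_0),
\]
with constants independent of $\epsilon$. We fix $\epsilon$ and $c_0$ small. The bounds on width, duration and cost then follow from Lemmas~\ref{lem:forced} and~\ref{lem:local}.
\end{proof}

\section{Combined state and drift estimation}\label{sec:combined}

We now prove the upper bound in Theorem~\ref{thm:shape}. The anchors locate the particle only crudely, and their response depends on the unknown drift. We therefore estimate this response from the data and divide it out.

Fix $c_0\le1$ such that Lemmas~\ref{lem:slow} and~\ref{lem:fast} both hold. Let $K$ be a large even integer, and put $\cE=e^{1+\Phi(K)}$. We distinguish two regimes.
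\begin{itemize}
\item \emph{Slow regime, $K\sqrt R\le c_0$.} Put $n=\min(K,\lfloor c_0/(K\sqrt R)\rfloor)$, with $n=K$ if $R=0$. Let $\sG=P_1$, and use the anchors of Lemma~\ref{lem:slow}. Here $n^2\sqrt R\le c_0$ and $\Phi(K)\ge cK^2\sqrt R$.
\item \emph{Fast regime, $K\sqrt R>c_0$.} Put $n=\min(K,\lceil K\sqrt R\rceil)$. Let $\sG=\sG_n$, and use the anchors of Lemma~\ref{lem:fast}. Here $RK^2\le Cn^2$ and $\Phi(K)\ge cK\log(2n)$. In particular, every fixed power of $K$ is at most $\cE^C$.
\end{itemize}
In both regimes, $m=\lceil K/n\rceil$ satisfies $m\le C\log\cE$. Let $(\lambda,r,\ell)$ be associated with $\sG$.

\subsection{Chains of anchors}

\begin{Lemma}[Anchors of large charge]\label{lem:chain}
There is a constant $c_1\in(0,1)$ with the following property, where $\sigma=c_1^m$. For every $g\in\cF$ there are probes $\sU_k$ of charge $k$, $|k|\le K$, with $\sU_0=I$, $\sU_{-k}=\overline{\sU_k}$ and $\|\sU_k\|\le C^m$, such that
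\[
u_k:=\ell[\sU_kr]\quad\text{satisfies}\quad|u_k|\ge\sigma\qquad\text{whenever }\|f-g\|_{C^1}\le c_0/K .
\]
\end{Lemma}

\begin{proof}
For one member of each pair $\pm k\neq0$, write $k=\nu_1+\cdots+\nu_l$ with $l=\lceil|k|/n\rceil\le m$, with $0<|\nu_i|\le\min(n,|k|)$, and with partial sums that are monotone in each coordinate. For a constant integer $j_0$, define
\[
\sU_k=\sA_{\nu_1}\sG^{j_0}\sA_{\nu_2}\cdots\sG^{j_0}\sA_{\nu_l}.
\]
Consider functions $\phi=z(r+\psi)$ with $z\in\mathbb C$ and $\|\psi\|_\infty\le\eta$. If $\eta$ is a small constant, then $z'=\ell[\sA_{\nu_i}\phi]$ satisfies $|z'|\ge c|z|$. If $j_0$ is large, then Lemma~\ref{lem:standard}(i) gives $\lambda^{-j_0}\sG^{j_0}\sA_{\nu_i}\phi=z'(r+\psi')$ with $\|\psi'\|_\infty\le\eta$. The claim follows by iteration, starting from $\phi=r$.
\end{proof}

For an arbitrary guess $g\in\cF$ and an integer $j_1$, consider
\[
\sS(k_1,k_2,k_3)=P_{j_1}\,\sG^{j_1}\sU_{k_1}\sG^{j_1}\sU_{k_2}\sG^{j_1}\sU_{k_3}\sG^{j_1},\qquad Z=\lambda^{4j_1}\mu_f[r].
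\]
By Lemma~\ref{lem:standard}, we can choose $j_1=\lceil C(m+\log K)\rceil$ such that
\begin{equation}\label{eq:factor}
\big\|\sS(k_1,k_2,k_3)\phi-Zu_{k_1}u_{k_2}u_{k_3}\ell[\phi]\big\|_\infty\le Z\sigma^3K^{-s-d/2-2}\|\phi\|_\infty .
\end{equation}
The number $Z>0$ is unknown, but it does not depend on $g$. It equals one in the slow regime, and $Z\ge e^{-CK}$ in the fast regime. Thus $Z\sigma^3\ge\cE^{-C}$ in both.

We next bound the duration and the exposure of $\sS(k_1,k_2,k_3)$ when $|k_i|\le|k|\le K$. The width is at most $CK$. In the slow regime, the cost is one and the duration is at most $D_k=C(|k|\min(n,|k|)+j_1)$. We put $\tau_k=D_k$ and note that
\[
RK^2D_k\le C\big(RK^3n+RK^2m+RK^2\log K\big)\le C(K^2\sqrt R+m)\le C\log\cE .
\]
In the fast regime, the duration is at most $D_k=Cj_1$, and we put $\tau_k=1/n$. The initial factor $P_{j_1}$ carries no charge, and the remaining factors take time at most $Cj_1/n$. Hence the exposure and $R|k|_2^2\tau_k$ are at most $Cnj_1$, and the logarithm of the cost is at most $Cmn\log(2n)+Cnj_1$. All of these are at most $C\log\cE$, because $n\log K\le n\log n+K$. In both regimes, therefore,
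\begin{equation}\label{eq:budget}
N_{\sS}\,e^{R|k|_2^2\tau_k}\le\cE^C,\qquad D_k+\tau_k\le\cE^C\kk^2\log K .
\end{equation}

The vectors $w_k=\ell[\phi_{k,\tau_k}]$ are the Fourier coefficients of
\begin{equation}\label{eq:w}
w=(\tilde\ell,\tilde\ell f).
\end{equation}
Here $\tilde\ell=\mu_f$ in the slow regime, and $\tilde\ell$ is the density of $\phi\mapsto n\int_0^{1/n}\ell[P_u\phi]\,\dd u$ in the fast regime. Since $c\mu_f\le\ell\le C\mu_f$, we have $c\le\tilde\ell\le C$. Let $\varpi=1$ in the slow regime and $\varpi=K^{-2}$ in the fast regime. As $\|\mu_f\|_{H^2}\le C$,
\begin{equation}\label{eq:wsum}
\varpi^2\sum_{|k|\le K}\kk^4|w_k|^2\le C .
\end{equation}

For each $k\neq0$, fix a predecessor $k'$ by moving one nonzero coordinate of $k$ one step towards zero. We shall estimate
\[
A_k=Z|u_k|^2,\qquad B_k=Zu_{k'}u_{k-k'}\overline{u_k},\qquad \Gamma_k=Zu_kw_k,
\]
with the convention $0'=0$.

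\begin{Lemma}[Empirical moments]\label{lem:empirical}
There is a constant $C_1$ with the following property. For any $g\in\cF$, the increments on any time interval of length $T'\ge K^3\cE^{C_1}$ provide estimators, with $\hat A_k$ real, such that conditionally on the past of that interval
\begin{align*}
\|\hat A_k-A_k\|_{L^2}+\|\hat B_k-B_k\|_{L^2}&\le CZ\sigma^3\epsilon\,\kk\sqrt{\log K},\\
\|\hat\Gamma_k-\Gamma_k\|_{L^2}&\le CZ\sigma^3\epsilon\,\big(1+\kk|w_k|\sqrt{\log K}\big)
\end{align*}
for all $|k|\le K$, where $\epsilon=\varpi(\cE^{C_1}/T')^{1/2}+K^{-s-d/2-2}$.
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{lem:unbiased}(i) to $\sS(k,-k,0)$ and $\sS(k',k-k',-k)$, and Lemma~\ref{lem:unbiased}(ii) to $\sS(k,0,0)$ with $\tau=\tau_k$. Average each statistic over consecutive blocks of length $D_k+\tau_k$, and take the real part for $\hat A_k$. The conditional means are controlled by \eqref{eq:factor}, whatever the state at the start of a block. The centred terms are martingale differences. By \eqref{eq:budget}, their averages have $L^2$-norm at most $\cE^C\kk(\log K/T')^{1/2}$.

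This suffices for $\hat A_k$ and $\hat B_k$. In the fast regime it also suffices for $\hat\Gamma_k$, since powers of $K$ are absorbed by $\cE^C$. In the slow regime, $\mu_f[\chi_{-k}\bar f]=w_k$ and $\tau_k=D_k$. Lemma~\ref{lem:unbiased}(ii) then gives the sharper bound $\cE^C(D_k/T')^{1/2}(|w_k|+D_k^{-1/2})$ for $\hat\Gamma_k$. We conclude by using $Z\sigma^3\ge\cE^{-C}$.
\end{proof}

\subsection{The drift estimator}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:shape}]
By \eqref{eq:scaling}, we can take $K=2\lfloor cK_*\rfloor$ with $c$ so small that
\[
K^{2s+d}\cE^{C_1}\le T .
\]
Since $\rho$ is bounded on $\cF$, events of probability $O(K^{-s})$ may be discarded.

\emph{Step 1: choosing the guess.} The class $\cF$ has a finite $c_0/K$-net $\mathcal N\subset\cF$ in the $C^1$-norm with $\log|\mathcal N|\le CK^d\log K$. To see this, truncate the Fourier series at order $CK$ and discretise the coefficients. Divide $[0,T/2]$ into $K^{d+1}$ equal intervals. On each of them, and for each $g\in\mathcal N$ and $|k|\le K$, Lemma~\ref{lem:empirical} estimates $A_k$ with conditional $L^2$-error at most $CZ\sigma^3K^{3/2-s}\sqrt{\log K}$. For large $K$, the error thus exceeds $Z\sigma^2/4$ with conditional probability at most $1/4$.

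By Azuma's inequality, the median over the intervals has error at most $Z\sigma^2/4$, except with probability $\exp(-K^{d+1}/8)$. This therefore holds for all $g$ and $k$ simultaneously, except with probability $O(K^{-s})$. Select the $g\in\mathcal N$ for which the minimum over $k$ of the medians is largest. By Lemma~\ref{lem:chain}, some member of $\mathcal N$ has $\min_kA_k\ge Z\sigma^2$. Hence the selected one satisfies
\begin{equation}\label{eq:selected}
|u_k|\ge\sigma/2\qquad\text{for all }|k|\le K .
\end{equation}
We now condition on the past up to time $T/2$ and assume \eqref{eq:selected}. It is not necessary that $g$ be close to $f$.

\emph{Step 2: calibration.} Apply Lemma~\ref{lem:empirical} on $[T/2,T]$, so that $\epsilon\le C\varpi K^{-s-d/2}$. Write $\sgn z=z/|z|$, and let $e_1,\ldots,e_d$ be the unit vectors. Choose $a\in\TT$ with $\chi_{e_i}(a)=\sgn u_{e_i}$ for all $i$, and put
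\[
v_k=Z^{1/2}u_k\chi_{-k}(a).
\]
Then $v_0$ and all $v_{\pm e_i}$ are positive. Consequently,
\begin{equation}\label{eq:march}
|v_k|=A_k^{1/2},\qquad \sgn v_0=1,\qquad \sgn v_k=\sgn v_{k'}\;\overline{\sgn B_k}\quad(k\ne0).
\end{equation}
Define $\hat v_k$ by inserting $\hat A_k$ and $\hat B_k$ into \eqref{eq:march}, and set $\hat w_k=\hat\Gamma_k/\hat v_k$, or zero if this is undefined. The target of $\hat w_k$ is $\Gamma_k/v_k=Z^{1/2}\chi_k(a)w_k$, the $k$th Fourier coefficient of $Z^{1/2}w^a$.

The relative errors $\eta_k=|\hat A_k/A_k-1|+|\hat B_k/B_k-1|$ satisfy $\|\eta_k\|_{L^2}\le C\epsilon\kk\sqrt{\log K}$. The event $\Omega=\{\max_k\eta_k\le1/2\}$ therefore fails with probability at most $CK^{2-2s}\log K\le CK^{-s}$. On $\Omega$,
\[
|v_k/\hat v_k|\le2,\qquad |v_k/\hat v_k-1|\le C(\eta_k+\eta_{k'}+\eta_{k''}+\cdots+\eta_0).
\]
The last sum has at most $d\kk$ terms, so its $L^2$-norm is at most $C\epsilon\kk^2\sqrt{\log K}$. Let
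\[
\Upsilon^2=\sum_{|k|\le K}\big|Z^{-1/2}\hat w_k-\chi_k(a)w_k\big|^2 .
\]
Together with the bound for $\hat\Gamma_k$ and \eqref{eq:wsum}, we obtain
\begin{equation}\label{eq:Upsilon}
\E[\Upsilon^2 1_\Omega]\le C\epsilon^2\Big(K^d+\log K\sum_{|k|\le K}\kk^4|w_k|^2\Big)\le CK^{-2s}.
\end{equation}

\emph{Step 3: removing the weight.} Split $\sum_{|k|\le K}\hat w_k\chi_k=(\hat w^0,\hat w^1)$ into its scalar and vector parts, as in \eqref{eq:w}. Let $\mathcal Q$ be the projection onto the wave numbers $|k|\le K/2$, and choose a measurable minimiser
\[
\hat f\in\operatorname*{arg\,min}_{\tilde f\in\cF}\big\|\mathcal Q(\hat w^0\,\mathcal Q\tilde f-\hat w^1)\big\|_2 .
\]
For $\tilde f\in\cF$ we have $\|\mathcal Q\tilde f\|_\infty\le C$ and $\|\tilde f-\mathcal Q\tilde f\|_2\le CK^{-s}$. Moreover, $\mathcal Q(\tilde\ell^a\mathcal Q\tilde f)$ involves only the coefficients of $\tilde\ell^a$ with $|k|\le K$. After division by $Z^{1/2}$, the criterion thus differs from $\|\mathcal Q(\tilde\ell^a\mathcal Q(\tilde f-f^a))\|_2$ by at most $C(\Upsilon+K^{-s})$. The latter expression vanishes at $\tilde f=f^a$. It is at least $c\|\mathcal Q(\tilde f-f^a)\|_2$, as one sees by pairing with $\mathcal Q(\tilde f-f^a)$ and using $\tilde\ell\ge c$. Hence $\|\hat f-f^a\|_2\le C(\Upsilon+K^{-s})$, and \eqref{eq:Upsilon} completes the proof.
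\end{proof}

\section{Lower bounds}\label{sec:lower}

We perturb the drift $f_0$ from \eqref{eq:f0}. Suppose that $f-f_0$ and $g-f_0$ have $H^s$-norm at most $L/2$ and contain only wave numbers $|k|\ge2$. Then $f,g\in\cF$ by orthogonality. For the same reason, $\|f-g^a\|_2\ge\gamma|a|$. Since also $\|g^a-g\|_2\le C|a|$, we obtain
\begin{equation}\label{eq:rhoL2}
\|f-g\|_2\le C\rho(f,g).
\end{equation}
Throughout this section, $K=\lceil C_2K_*\rceil$ with a large constant $C_2$.

\subsection{Complex translations of the signal}

Assume that $K^2\sqrt R\ge1$. For a constant $\kappa\in(0,1)$, put
\[
H={\rm arsinh}(\kappa K\sqrt R),\qquad \tau=\frac{H}{\sqrt R\,\sinh H}=\frac H{\kappa KR}.
\]
The inequalities $\log(1+x)\le{\rm arsinh}\,x\le x$ give
\begin{equation}\label{eq:Htau}
KH\ge\kappa\Phi(K),\qquad c/K\le\tau\le R^{-1/2}\le K^2,\qquad \tau KH\le K^2 .
\end{equation}
Let $\E^0_x$ refer to the drift $f_0$, and let $B$ be the first component of $X-x-\int f_0(X)\,\dd u$. For a time window $[0,t]$, define its \emph{output} $O=(X_t,(Y_u-Y_0)_{u\le t})$ and the seminorm
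\[
\|\Xi\|_O=\sup_x\E_x^0\big|\E_x^0[\Xi\,|\,O]\big| .
\]

\begin{Lemma}[Damping of oscillatory integrals]\label{lem:shift}
The following holds if $\kappa$ is small enough. Let $h:[0,t]\to\mathbb R$ be continuous and piecewise linear, and supported in an interval of length $3\tau$. Assume that $h(0)=h(t)=0$, $|h|\le H$ and $|h'|\le H/\tau$. Let $k_1,\ldots,k_n\in\mathbb Z^d$, and let $D$ be the intersection of $\{0<t_1<\cdots<t_n<t\}$ with a finite union of boxes. If $\sum_jk_j^1h(t_j)\ge KH/8$ on $D$, then the iterated It\^o integral
\[
I=\int_D\prod_{j=1}^n\chi_{k_j}(X_{t_j})\,\dd B_{t_1}\cdots\dd B_{t_n}
\]
satisfies $\|I\|_O\le e^{-KH/16}\big(1+\sqrt{KH}\big)^n|D|^{1/2}$.
\end{Lemma}

\begin{proof}
Let $\beta=(\tilde X-x,\tilde V)$ be a standard Brownian motion in $\mathbb R^{2d}$ under a reference measure $\mathbb Q$. Put $\tilde O=(\tilde X_t,(\tilde X_u-x+\sqrt R\,\tilde V_u)_{u\le t})$. For $z\in\mathbb C$, let
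\[
b_z=\big(f_0(\tilde X+zhe_1)-zh'e_1,\ R^{-1/2}zh'e_1\big),\qquad
\Lambda_z=\exp\Big(\int_0^tb_z\cdot\dd\beta-\frac12\int_0^tb_z\cdot b_z\,\dd u\Big),
\]
where the dot product is bilinear. Let $I_z$ be obtained from $I$ by substituting $\tilde X+zhe_1$ for $X$ and $\dd\beta^1-b_z^1\,\dd u$ for $\dd B$.

For real $z$, Girsanov's theorem shows that $(\tilde X+zhe_1,\tilde X+\sqrt R\,\tilde V)$ has, under $\Lambda_z\,\dd\mathbb Q$, the law of $(X,Y)$ with drift $f_0$. Since $h(t)=0$, it follows that
\begin{equation}\label{eq:shift}
\E_x^0[I\,\phi(O)]=\E_{\mathbb Q}[I_z\Lambda_z\,\phi(\tilde O)]
\end{equation}
for every measurable $\phi$ with $|\phi|\le1$. All integrands in $I_z$ and $\Lambda_z$ are entire in $z$, and they are bounded by deterministic constants on bounded sets of $z$. Hence $I_z$ and $\Lambda_z$ are entire with values in $L^2(\mathbb Q)$, and \eqref{eq:shift} remains true at $z=\ii$.

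There we have
\[
\int_0^t|{\rm Im}\,b_\ii|^2\,\dd u\le C\tau\Big(\sinh^2H+\frac{H^2}{R\tau^2}\Big)=2C\kappa KH\le KH/8
\]
for small $\kappa$. Therefore $|\Lambda_\ii|\,\dd\mathbb Q\le e^{KH/16}\,\dd\mathbb Q'$, where $\mathbb Q'$ is the Girsanov transform with drift ${\rm Re}\,b_\ii$. Under $\mathbb Q'$, the integrator of $I_\ii$ is $\dd M=\dd B'-\ii\,{\rm Im}\,b^1_\ii\,\dd u$, with a Brownian motion $B'$. For adapted $\psi$, It\^o's isometry and the Cauchy--Schwarz inequality give
\[
\Big\|\int\psi\,\dd M\Big\|_{L^2(\mathbb Q')}\le\big(1+\sqrt{KH}\big)\Big(\int\E_{\mathbb Q'}|\psi_u|^2\,\dd u\Big)^{1/2}.
\]
The integrand of $I_\ii$ consists of the unimodular adapted factors $\chi_{k_j}(\tilde X_{t_j})$ and the deterministic kernel $1_D\exp(-\sum_jk_j^1h(t_j))\le1_De^{-KH/8}$. Applying the last inequality $n$ times proves the claim.
\end{proof}

\subsection{Large measurement errors}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:shape} when $\Phi(K_*)\ge\frac23\log K_*$]
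In this case $K^2\sqrt R\ge\Phi(K)\ge1$ for large $T$. Let
\[
f_\pm=f_0\pm pe_1,\qquad p(x)=cK^{-s}\cos(Kx^1).
\]
By \eqref{eq:rhoL2}, $\rho(f_+,f_-)\ge cK^{-s}$. By Le Cam's two-point bound \cite[Chapter 2]{Tsy}, it suffices to show that the two laws of $Y_{[0,T]}$ are close in total variation.

Cover $[0,T]$ by $N=\lceil T/\tau\rceil$ cells of length $\tau$. Let $M_0$ and $M_\pm$ be the kernels that map the initial state of a cell to the law of its output under $f_0$ and $f_\pm$. Kernels are composed by concatenating the observed increments and integrating out the intermediate state. We measure them by the supremum over initial states of the total variation norm, which is submultiplicative. Put $\Delta_\pm=M_\pm-M_0$. We claim that, with $\varepsilon=CK^{1-s}\le1/2$,
\begin{equation}\label{eq:cluster}
\|\Delta_\pm\|\le\varepsilon,\qquad \|M_0(\Delta_+^b-\Delta_-^b)M_0\|\le4e^{-KH/16}\varepsilon^b\quad\text{for all }b\ge1.
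\end{equation}

The first bound follows from Pinsker's inequality and $\tau\le K^2$. For the second, expand the Girsanov density of each cell into iterated integrals. On a window of $b+2$ cells, $M_0\Delta_\pm^bM_0$ is then the law of the output under $f_0$, weighted by
\[
\sum_{n\ge b}(\pm1)^n\int_{D_{n,b}}\prod_{j=1}^np(X_{t_j})\,\dd B_{t_1}\cdots\dd B_{t_n}.
\]
Here $D_{n,b}$ consists of the ordered $n$-tuples in the $b$ inner cells that meet each of these cells. Thus $|D_{n,b}|\le(b\tau)^n/n!\le(e\tau)^n$. Only odd $n$ contribute to the difference in \eqref{eq:cluster}. Expanding the cosines leads to integrals as in Lemma~\ref{lem:shift}, with $k_j=\sigma_jKe_1$ and $\sigma_j=\pm1$.

Fix an odd $n$ and the signs $\sigma_j$. We construct a function $h$ for each configuration of times. Divide every cell into $16n$ equal subcells. Let $\xi(u)=\sum_{t_j\le u}\sigma_j$, and let $\bar\xi(u)$ be the sum of those $\sigma_j$ for which $t_j$ lies in a subcell before that of $u$. Then $\int|\xi-\bar\xi|\,\dd u\le\tau/16$. The function $\bar\xi$ is zero on the first cell and odd on the last one. By sliding a block of $16n$ consecutive subcells, we find a position in which $\bar\xi$ vanishes on exactly $8n$ of them. On at least $4n$ of the others, $\bar\xi$ has a common sign $\varsigma$.

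Let $h'=-\varsigma H/\tau$ on $4n$ of these, let $h'=\varsigma H/\tau$ on $4n$ subcells of the block where $\bar\xi=0$, and let $h'=0$ elsewhere, with $h(0)=0$. Then $h$ vanishes outside the block, $|h|\le H/4$, and
\[
\sum_j\sigma_jh(t_j)=-\int\xi h'\,\dd u\ge\frac H4-\frac H{16}\ge\frac H8 .
\]
This $h$ depends only on the subcells that contain the $t_j$, and there are at most $16n(b+2)3^{16n}\le C^n$ possibilities for it. We partition $D_{n,b}$ accordingly and apply Lemma~\ref{lem:shift} to each part. By \eqref{eq:Htau}, the term of order $n$ has seminorm at most
\[
e^{-KH/16}\big(CK^{-s}(1+\sqrt{KH})\sqrt\tau\big)^n\le e^{-KH/16}\varepsilon^n .
\]
Summation over odd $n\ge b$ proves \eqref{eq:cluster}.

Now expand $(M_0+\Delta)^N$ into $2^N$ products, and call a maximal string of factors $\Delta$ a run. Let $\mathcal H_j$ be the sum of these products, with $\Delta=\Delta_-$ in the runs that start before cell $j$ and $\Delta=\Delta_+$ in all other runs. Then $\mathcal H_1=M_+^N$ and $\mathcal H_{N+1}=M_-^N$. The difference $\mathcal H_j-\mathcal H_{j+1}$ involves only the products in which a run starts at cell $j$. Those in which this run has length $b$ and touches neither end sum to
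\[
M_-^{j-2}\,M_0(\Delta_+^b-\Delta_-^b)M_0\,M_+^{N-j-b}.
\]
For each $b$, at most two positions of the run touch an end, and by the same resummation each contributes at most $2\varepsilon^b$. Since $\|M_\pm\|=1$, we conclude that
\[
\|M_+^N-M_-^N\|\le C\varepsilon\big(1+Ne^{-KH/16}\big).
\]
In the present case $\log N\le C\log T\le C\Phi(K_*)$, whereas $KH\ge\kappa C_2\Phi(K_*)$ by \eqref{eq:scaling} and \eqref{eq:Htau}. For large $C_2$, the right-hand side is thus at most $C\varepsilon$, which tends to zero uniformly in $R$.
\end{proof}

\subsection{Small measurement errors}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:shape} when $\Phi(K_*)<\frac23\log K_*$]
Let $S=\{K,\ldots,2K-1\}^d$ and $\delta=c_2K^{-s-d/2}$ with a small constant $c_2$. For $\omega\in[-1,1]^S$, put
\[
f_\omega=f_0+p_\omega e_1,\qquad p_\omega(x)=\delta\sum_{k\in S}\omega_k\cos(k\cdot x).
\]
By Girsanov's theorem, $\partial_{\omega_k}\E_\omega[\phi(Y)]=\delta\,\E_\omega[\phi(Y)\Sigma]$ for bounded $\phi$, where $\Sigma=\int_0^T\cos(k\cdot X_u)\,\dd W_u^1$. We claim that
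\begin{equation}\label{eq:fisher}
\|\E_\omega[\Sigma\,|\,Y]\|_{L^2}^2\le CK_*^{2s+d}.
\end{equation}
Given this claim, neighbouring vertices of the cube lead to laws at total variation distance at most $1/2$, provided that $c_2$ is small. By Assouad's lemma \cite[Chapter 2]{Tsy}, every estimator $\hat\omega$ then has expected Hamming distance at least $K^d/4$ from some true vertex $\omega$. By \eqref{eq:rhoL2}, $\rho(f_{\hat\omega},f_\omega)$ is at least $c\delta K^{-d/2}$ times that distance. Taking for $\hat\omega$ the vertex closest to $\hat f$ in $\rho$ gives the lower bound $cK^{-s}$.

If $K^2\sqrt R<1$, then $\Phi(K_*)\le1$, and \eqref{eq:fisher} follows from $\E\Sigma^2\le T$. Otherwise, we extend the observation period to a multiple $N\tau\le2T$ of $\tau$, which only adds information. Write $\Sigma=\sum_j\Sigma_j$ as a sum over the cells. For $1<j<N$, let $O_j$ be the output of the window formed by the cells $j-1$, $j$ and $j+1$. Let $\mathcal G_j$ be generated by the past of this window, by $O_j$, and by the increments of $(W,V)$ after the window. The whole path $Y$ is $\mathcal G_j$-measurable.

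By the Markov property, $\Sigma_j'=\E_\omega[\Sigma_j\,|\,\mathcal G_j]$ is a function of $O_j$ and the initial state of the window. It has mean zero given the past of the window. Hence $\Sigma_i'$ and $\Sigma_j'$ are orthogonal for $|i-j|\ge3$, and
\begin{equation}\label{eq:orth}
\|\E_\omega[\Sigma\,|\,Y]\|_{L^2}^2\le C\tau+C\sum_{1<j<N}\|\Sigma_j'\|_{L^2}^2 .
\end{equation}

To estimate $\Sigma_j'$, we compare with the drift $f_0$ on the window. We have $\sqrt\tau\,\|p_\omega\|_\infty\le K^{1+d/2-s}\le1/K$. Replacing $\dd W^1$ by $\dd B$ therefore changes $\Sigma_j$ by at most $\sqrt\tau/K$, and the likelihood ratio of $f_\omega$ to $f_0$ on the window is within $C/K$ of one in $L^2$. We apply Lemma~\ref{lem:shift} with $n=1$ to the two exponentials in $\cos(k\cdot x)$, using the trapezoids $h$ that equal $\pm H$ on the middle cell. Testing against bounded functions of $O_j$, we find
\[
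\|\Sigma_j'\|_{L^1}\le C\sqrt\tau\,\big(e^{-KH/32}+K^{-1}\big).
\]
Furthermore, $\|\Sigma_j'\|_{L^4}\le\|\Sigma_j\|_{L^4}\le C\sqrt\tau$, and $\|\cdot\|_{L^2}^2\le\|\cdot\|_{L^1}^{2/3}\|\cdot\|_{L^4}^{4/3}$. Thus \eqref{eq:orth} is at most
\[
CK^2+CT\big(e^{-KH/48}+K^{-2/3}\big).
\]
If $\kappa C_2\ge48$, then both terms in the bracket are at most $e^{-\Phi(K_*)}$. In view of \eqref{eq:Kstar}, this proves \eqref{eq:fisher}.
\end{proof}

\section{Location of the drift and Bayesian estimation}\label{sec:location}

\subsection{Location}

The known initial position provides a reference point only for a time of order $R^{-1/2}$. This observation gives both bounds in Theorem~\ref{thm:location}.

\begin{proof}[Proof of Theorem~\ref{thm:location}]
Let $\hat f$ be the estimator of Theorem~\ref{thm:shape}, and put $t=\min(T,R^{-1/2})$. We use the translate $\hat f^{\,b}$ with $b=\hat x_t(\hat f)-x_0$. Choose $a$ with $\|\hat f-f^a\|_2=\rho(\hat f,f)$. Since \eqref{eq:locate} holds for all $g$ and $a$ simultaneously,
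\[
\|\hat f^{\,b}-f\|_2\le\rho(\hat f,f)+C|a+b|\le C\big(\rho(\hat f,f)+\zeta\big).
\]
Moreover, $\E\zeta\le C(T^{-1/2}+R^{1/4})$ and $T^{-1/2}\le K_*^{-s}$. This proves the upper bound.

The lower bound $cK_*^{-s}$ follows from Theorem~\ref{thm:shape}. For the other term, let $R>0$, $t=R^{-1/2}$ and $h(u)=\min(u/t,1)$, and take any $f\in\cF$. Under the drift $f^a$, the process $\tilde X=X+ah$ satisfies
\[
\dd\tilde X=\big(f(\tilde X+a-ah)+ah'\big)\dd u+\dd W,\qquad \dd Y=\dd\tilde X-ah'\,\dd u+R^{1/2}\dd V,\qquad\tilde X_0=x_0 .
\]
After time $t$, these equations coincide with \eqref{eq:model} for the drift $f$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of $Y_{[0,T]}$ under $f^a$ and $f$ is therefore at most
\[
C|a|^2\big(t+t^{-1}+(Rt)^{-1}\big)\le C|a|^2R^{-1/2},
\]
for every $T$. We take $|a|=cR^{1/4}$, recall that $\|f^a-f\|_2\ge\gamma|a|$, and apply the two-point bound.
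\end{proof}

\subsection{Posterior contraction}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
We use the standard testing argument \cite{GV}. Let $\beta_0=\theta/(2+\theta)$, choose $\beta_0<\beta_1<\beta_2<1$, and put $r_T=(\log\log T/\log T)^s$. The constants in this proof, and hence in the corollary, may also depend on $\theta$. Write $l_g$ for the likelihood of $Y_{[0,T]}$.

The ball $\|g-f\|_2\le T^{-1/(2+\theta)}$ has prior mass at least $\exp(-T^{\beta_0})$. On this ball,
\[
\E_f\log(l_f/l_g)\le\tfrac12\E_f\int_0^T|f-g|^2(X_u)\,\dd u\le CT^{\beta_0},
\]
since the density of $X_u$ on $\TT$ is bounded for $u\ge1$. Hence also $\E_f|\log(l_f/l_g)|\le CT^{\beta_0}$. By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:evidence}
\int(l_g/l_f)\,\Pi_0(\dd g)\ge\exp(-T^{\beta_1})
\end{equation}
with probability tending to one.

Divide $[0,T]$ into $\lfloor T^{\beta_2}\rfloor$ equal intervals, and apply the estimator of Theorem~\ref{thm:shape} on each. Under any $g\in\cF$, each estimate is within $\rho$-distance $Cr_T$ of $g$ with conditional probability at least $3/4$. Reject $f$ if fewer than half of the estimates are within $Cr_T$ of $f$. By Azuma's inequality, this test has error probability at most $\exp(-cT^{\beta_2})$, both under $f$ and under every $g\in\cF$ with $\rho(g,f)>2Cr_T$. By Fubini's theorem, the posterior mass of these $g$, restricted to the event that \eqref{eq:evidence} holds and the test accepts, has expectation at most $\exp(T^{\beta_1}-cT^{\beta_2})\to0$.
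\end{proof}

\subsection{Discussion}

The results separate two obstacles that are consistent with the numerical experience reported in \cite{NRR}. Any estimate that is compared with the true drift in fixed coordinates has a worst-case error of order at least $R^{1/4}$, however long the experiment runs. In addition, features below the length scale $R^{1/4}$ are resolved only logarithmically in $T$. Neither obstacle is caused by the choice of filter, and neither prevents consistent estimation of the shape.

At fixed $R$, the rate is nevertheless faster than the rate $(\log n)^{-s/2}$ for deconvolving $n$ independent observations with Gaussian errors \cite{Fan}. The estimator exploits the fact that the errors nearly cancel between nearby times.

Our estimator requires $R$ and the parameters of the class \eqref{eq:class} to be known, and it is not computationally practical. Its constants are not explicit, because Lemma~\ref{lem:separation} relies on compactness. Corollary~\ref{cor:bayes} concerns the exact posterior, and makes no claim about its ensemble Kalman--Bucy approximation.

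\section{Conclusions}

We have determined the minimax rates for the shape and the location of a periodic drift observed through noisy increments, uniformly from noiseless data up to any fixed noise level. The single function $K\log(1+K\sqrt R)$ describes the loss of information about the shape in all regimes. It remains open whether ensemble filters attain these rates, and how the rates change for rougher drifts, for drifts with approximate translational symmetries, and for partially observed increments.

\appendix
\section{Standard estimates for the signal process}\label{app}

We use Aronson's bounds \cite{Aro} in the following form. A diffusion in $\mathbb R^d$ with unit diffusion matrix and bounded, possibly time-dependent drift has a transition density that satisfies
\begin{equation}\label{eq:aronson}
ct^{-d/2}e^{-C|y-x|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|y-x|^2/t},\qquad 0<t\le1 .
\end{equation}
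The constants depend only on $d$ and the bound on the drift.

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Part (i) is Birkhoff's quantitative form of Jentzsch's theorem \cite{Bir}. By \eqref{eq:aronson}, it applies to $P_1$. Thus $c\le\mu_f\le C$ and $\|P_t-1\otimes\mu_f\|\le Ce^{-ct}$, and \eqref{eq:ergodic} follows by expanding the square. Two applications of elliptic regularity to $\Delta\mu_f=2\nabla\cdot(\mu_ff)$ give the $H^2$-bound. Let $P^g_t$ be the semigroup for the drift $g$. Girsanov's theorem and Pinsker's inequality yield $\|\mu_f-\mu_fP_1^g\|_1\le C\|f-g\|_2$. The bound on $\mu_f-\mu_g=\sum_{j\ge0}(\mu_f-\mu_fP_1^g)P_j^g$ follows by summing a geometric series.

For (iii), the stated bounds hold for the heat semigroup $e^{t\Delta/2}$. They carry over to $P_t$ by Duhamel's formula
\[
P_t\phi=e^{t\Delta/2}\phi+\int_0^te^{(t-u)\Delta/2}(f\cdot\nabla P_u\phi)\,\dd u
\]
and Gronwall's inequality with the kernel $(t-u)^{-1/2}$, because $f\cdot\nabla:C^{j+1}\to C^j$ is bounded for $j\le2$, uniformly over $\cF$.
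\end{proof}

\end{document}
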